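# Optimal kernel error bounds for safe Bayesian optimization under non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization (BO) certifies actions through probabilistic error bounds for kernel regression. The Wiener kernel bound of Molodchyk, Teutsch, and Faulwasser covers (sub-)Gaussian noise and depends on its variance (proxy). We prove that, for every known noise law of finite variance, a nonlinear predictor satisfies the same bound with the variance replaced by any number above the inverse Fisher information. This threshold is below the variance for every non-Gaussian law, and it cannot be lowered. The result holds for all kernels and all deterministic designs for which the bound is small at the data points. For symmetric noise with a fourth moment, the law need not be known. For densities with a jump, the convergence rate improves as well.

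## I. INTRODUCTION

BO tunes a system from a small number of noisy experiments by means of a surrogate model, typically a Gaussian process (GP). If some experiments are dangerous, an action is admitted only when an error bound for the surrogate certifies it [3]. The width of this bound therefore decides which actions can be explored.

Molodchyk, Teutsch, and Faulwasser [1, Thm. 1] bound the error of the GP mean by an exploration term plus a noise term, the latter given by the Wiener kernel variance. They treat (sub-)Gaussian noise and leave general $L^2$ noise open. Teutsch et al. [2] cover further noise classes, but their noise terms for the GP mean are never smaller than for Gaussian noise of the same variance.

In this work, we determine the optimal bound in terms of the Fisher information $\mathcal I$ of the noise.

- The bound of [1] holds for a modified predictor with the noise variance replaced by any $v>1/\mathcal I$, once it is small at the data points (Theorem 1). Given a fourth moment, the required smallness depends only on $v$ and the noise law.
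- In this regime and at high confidence, no predictor attains the corresponding bound with $v<1/\mathcal I$, whatever the kernel and the design (Theorem 2).
- For symmetric noise with a fourth moment, a data-driven bound achieves the same without knowledge of the law (Theorem 3).

Section II collects preliminaries, and Section III states the problem and reviews earlier work. Section IV contains the main results, Section V gives examples, and Section VI concludes.

*Notation.* We write $\mathbb I_D=\{1,\dots,D\}$, $\odot$ for the entrywise product, and $\|\cdot\|$ for Euclidean and operator norms. For a random vector $\xi$, let $\|\xi\|_{\rm w}=\sup_{\|r\|\le1}\|r^\top\xi\|_{L^2}$. Throughout, $\delta\in(0,1)$ and $\beta=\sqrt{2\ln(2/\delta)}>1$.

## II. PRELIMINARIES

### A. Kernel Regression and the Wiener Kernel Bound

Let $k$ be a kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H$ and features $\phi(x)=k(\cdot,x)$.

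**Assumption 1 (I.i.d. $L^2$ noise).** The inputs $x_1,\dots,x_D$ are deterministic, $\|f\|_{\mathcal H}\le B$ for a known $B>0$, and $y_i=f(x_i)+M_i$. The $M_i$ are independent copies of $M\sim\nu$, which has mean zero and variance $\sigma_M^2\in(0,\infty)$. □

As in Wiener kernel regression, $\nu$ is known, except in Theorem 3. For $A\subset\mathbb I_D$, put $\Phi_Ar=\sum_{i\in A}r_i\phi(x_i)$ and $h_A=\Phi_A^*h=(h(x_i))_{i\in A}$. For $A=\mathbb I_D$ we write $\Phi$ and $h_X$.

Let $\mathbf K=\Phi^*\Phi$ and $\mathbf k(x)=\Phi^*\phi(x)$. For $v>0$, define $q_v(x)=(\mathbf K+v\mathbf I)^{-1}\mathbf k(x)$ and
$$\sigma_{\rm GP}^2(x)=k(x,x)-\mathbf k(x)^\top q_v(x),\qquad \sigma_{\rm WK}^2(x)=v\|q_v(x)\|^2,$$
$$\eta_v(x)=B\sqrt{\sigma_{\rm GP}^2(x)-\sigma_{\rm WK}^2(x)}+\beta\,\sigma_{\rm WK}(x).\tag{1}$$
By [1, Thm. 1], $|f(x)-q_v(x)^\top\mathbf y|\le\eta_v(x)$ with probability at least $1-\delta$ if $\nu=\mathcal N(0,v)$. The same holds for sub-Gaussian noise with variance proxy $v$.

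For arbitrary weights $q$, we have $|f(x)-q^\top f_X|\le BR_x(q)$, where $R_x(q)=\|\phi(x)-\Phi q\|_{\mathcal H}$. The square root in (1) equals $R_x(q_v(x))$ [1, proof of Lem. 3]. Optimizing the weights gives Donoho's modulus [4],
$$\begin{aligned}\omega_v(x)&=\min_q\big\{BR_x(q)+\beta\sqrt v\,\|q\|\big\}\\&=\max\big\{h(x):\|h\|_{\mathcal H}\le B,\ \|h_X\|\le\beta\sqrt v\big\}\ \le\ \eta_v(x).\end{aligned}\tag{2}$$
The second equality is the minimax theorem. It shows that $\omega_v\le\omega_{tv}\le\sqrt t\,\omega_v$ for $t\ge1$.

Our conditions on the design involve $\bar\omega_v=\max_i\omega_v(x_i)$, which is small for dense designs. Indeed, if every $\phi(x_i)$ has $n$ data features within distance $t$, then $\bar\omega_v\le Bt+\beta\sqrt{v/n}$.

### B. Fisher Information and Scores

The Fisher information of $\nu$ is
$$\mathcal I=\sup_{\psi\in C_c^\infty}\mathbb E[2\psi'(M)-\psi(M)^2]\in(0,\infty].\tag{3}$$
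If it is finite, $\nu$ has a density $p$ with $\sqrt p\in H^1(\mathbb R)$ and $\mathcal I=4\int((\sqrt p)')^2$ [5, Sec. 4.4]. The Cramér–Rao inequality gives $1/\mathcal I\le\sigma_M^2$, with equality only for Gaussian noise.

**Definition 1 (Score).** Let $0<w\le\sqrt v$. A function $\psi$ is a $(v,w)$-score if $m(t)=\mathbb E[\psi(M+t)]-t$ is smooth and, for all $t\in\mathbb R$,
$$\mathbb V[\psi(M+t)]\le v(1+|t|/w),\tag{4}$$
$$m(0)=m'(0)=0,\qquad |m^{(l)}(t)|\le l!\,w^{1-l}\quad(l\ge2).\tag{5}$$
□

**Lemma 1 (Existence of scores).**

a) For every $v>1/\mathcal I$ there is a $(v,w)$-score for some $w>0$.

b) Suppose $\nu$ has a bounded density with distinct one-sided limits at some point (a *jump*). Then there are $c_1,u_1>0$ such that a $(v,c_1v)$-score exists for all $v\in(0,u_1]$. □

*Proof.* Let $\varphi$ be the standard normal density. It satisfies $\|\varphi^{(l)}\|_{L^1}\le\sqrt{l!}$.

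a) Rescaling a near-maximizer of (3) gives $\psi\in C_c^\infty$ with $\mathbb E\psi'(M)=1$ and $\mathbb E\psi(M)^2<v$. Both properties survive convolution with a Gaussian of small width $s$, followed by renormalization. Then $\|\psi^{(l)}\|_\infty\le Cs^{-l}\sqrt{l!}$, and $\psi^2$ is Lipschitz. Hence $\psi-\mathbb E\psi(M)$ satisfies (4) and (5) for small $w$.

b) Let the jump be at $y_0$ and put $\psi(y)=\varphi((y-y_0)/s)$. As $s\to0$,
$$\mathbb E\psi'(M)\to\varphi(0)\big(p(y_0-)-p(y_0+)\big)\ne0.$$
Moreover, $\mathbb E\psi(M+t)^2\le\|p\|_\infty s$ and $|\mathbb E\psi^{(l)}(M+t)|\le\|p\|_\infty s^{1-l}\sqrt{l!}$. Normalizing and centering gives a $(Cs,s/C)$-score for all small $s$. ∎

## III. PROBLEM STATEMENT: ERROR BOUNDS FOR SAFE BO

Safe BO accepts an action $x$ under the constraint $f(x)\le0$ if $\hat\mu(x)+\eta(x)\le0$, where $\hat\mu$ is a predictor and $\eta$ is an error bound.

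**Definition 2 (Error bound).** A deterministic number $\eta(x)$ is an error bound for $\hat\mu(x)$ if $\mathbb P[|f(x)-\hat\mu(x)|\le\eta(x)]\ge1-\delta$ whenever $\|f\|_{\mathcal H}\le B$. The infimum of $\eta(x)$ over all predictors is denoted by $\eta^\star(x)$. □

Our goal is to determine $\eta^\star$. Like the proofs in [1] and [2], ours require inputs that do not depend on the noise. Adaptive inputs inflate such bounds in general [6], [7]. In BO, our results apply to each batch of experiments, conditionally on earlier batches.

**Table I.** Pointwise bounds of the form $BR_x(q)$ plus a noise term.

| Result | Noise | Noise term | Design condition |
|---|---|---|---|
| [1, Thm. 1] | sub-Gaussian, proxy $\bar\sigma^2\ge\sigma_M^2$ | $\beta\bar\sigma\lVert q\rVert$ | none |
| Chebyshev, cf. [2] | finite variance | $\delta^{-1/2}\sigma_M\lVert q\rVert$ | none |
| Theorem 1a | known, finite variance | $\beta\sqrt v\lVert q\rVert$, $v>1/\mathcal I$ | $\bar\omega_v\le c/\ln(2D)$ |
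| Theorem 1b | known, finite fourth moment | $\beta\sqrt v\lVert q\rVert$, $v>1/\mathcal I$ | $\bar\omega_v\le c$ |
| Theorem 1c | known, density with a jump | $\beta\sqrt v\lVert q\rVert$, $0<v\le\sigma_M^2$ | $\bar\omega_v\le cv/\ln^2(2D)$ |

**Remark 1 (Overview of existing results).** The bounds in [1], [2], and the heavy-tailed bounds in [8], use only tail or moment parameters of the noise.

Fisher-information rates are known in more special models. They hold in finite samples for a single location parameter [9], [10], and asymptotically for Hölder classes on equispaced designs [11]. For M-estimators in linear models of growing dimension, the classical theory asks for leverages that decay polynomially in the dimension or the sample size [5, Ch. 7], [12]. The analysis in [13] allows larger leverages under further design conditions. Faster rates for irregular noise are known for Hölder classes [14].

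We build on several existing ideas: one-step estimation with sample splitting [15], repeated halving by the Kadison–Singer theorem [16]–[18], Taylor corrections from independent pilot estimates [19], and robust aggregation of subsample estimates [20], [21]. The difficulty for general kernels is that a one-step correction leaves a second-order bias in each label. Summing these biases costs $\|q\|_1$, which may exceed $\|q\|$ by a factor $\sqrt D$. Our construction avoids this loss. □

## IV. MAIN RESULTS

We split the data into about $\beta^2$ cells, each resembling the whole design. Within a cell, we replace the labels by less noisy ones and fit a ridge regressor. A robust mean then combines the fits.

### A. Technical Results

Fix $v>0$ and $\varepsilon\in(0,1/10]$. Put
$$\lambda=\varepsilon^2\beta^2v/B^2,\qquad V=\Phi\Phi^*+\lambda\mathbf I,\qquad \ell=\max_i\langle\phi(x_i),V^{-1}\phi(x_i)\rangle,$$
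and $\|h\|_V^2=\langle h,Vh\rangle$. Every $h$ with $\|h\|_V\le\varepsilon\beta\sqrt v$ is feasible in (2), so
$$\ell\le\bar\omega_v^2/(\varepsilon^2\beta^2v).\tag{6}$$

**Lemma 2 (Balanced blocks).** Let $n$ be a power of two with $14\sqrt{n\ell}\le\varepsilon$. Then $\mathbb I_D$ splits into $n$ possibly empty blocks with the following property. If $A$ is a union of $\pi_An$ blocks, then $V_A=\Phi_A\Phi_A^*+\pi_A\lambda\mathbf I$ satisfies
$$(1-\varepsilon)\pi_AV\preceq V_A\preceq(1+\varepsilon)\pi_AV.\tag{7}$$
□

*Proof.* By [17], any finitely many vectors $a_i$ admit signs with
$$\Big\|\sum\pm a_ia_i^*\Big\|\le4\Big\|\sum\|a_i\|^2a_ia_i^*\Big\|^{1/2}.$$
Take $a_i=V^{-1/2}\phi(x_i)$, $S_A=\sum_{i\in A}a_ia_i^*$, and $S=S_{\mathbb I_D}\preceq\mathbf I$.

Suppose that after $j$ halvings each part obeys $\|2^jS_A-S\|\le14\sqrt{2^j\ell}\le1$. Then $\|S_A\|\le2^{1-j}$. Splitting $A$ according to the signs gives two parts $A'$ with $\|2^{j+1}S_{A'}-2^jS_A\|\le4\sqrt{2^{j+1}\ell}$. Since $14/\sqrt2+4\le14$, the induction continues. Each final block satisfies $\|S_A-S/n\|\le\varepsilon/n$, and summing over blocks gives (7). ∎

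**Lemma 3 (Ridge fits).** Let $P$ and $A$ be unions of blocks with $\pi_P>0$. Let $g=V_P^{-1}\Phi_Pz$ be the ridge fit to random labels $z\in\mathbb R^P$. Then there is a deterministic $b\in\mathcal H$ such that, for all $h\in\mathcal H$,
$$\begin{gathered}\langle h,f-g\rangle=\langle h,b\rangle-r^\top(z-f_P),\qquad r=\Phi_P^*V_P^{-1}h,\\ \|b\|_V\le\sqrt2\,\varepsilon\beta\sqrt v,\qquad\|r\|^2\le\frac{\langle h,V^{-1}h\rangle}{(1-\varepsilon)\pi_P}.\end{gathered}\tag{8}$$
If $\|z-f_P\|_{\rm w}^2\le u$, $u\ge v$, and $\pi_P\le\beta^{-2}$, then
$$\|(f-g)(x_i)\|_{L^2}\le3\sqrt{u\ell/\pi_P},\qquad\|(f-g)_A\|_{\rm w}\le4\sqrt{u\pi_A/\pi_P}.\tag{9}$$
□

*Proof.* The identity holds with $b=\pi_P\lambda V_P^{-1}f$. We have $\langle b,V_Pb\rangle\le\pi_P\lambda B^2$ and $\|r\|^2\le\langle h,V_P^{-1}h\rangle$, so (7) yields (8).

Under the further hypotheses, (8) gives $\|\langle h,f-g\rangle\|_{L^2}^2\le9u\langle h,V^{-1}h\rangle/\pi_P$. Take $h=\phi(x_i)$ for the first bound. For the second, take $h=\Phi_As$, for which $\langle h,V^{-1}h\rangle\le(1+\varepsilon)\pi_A\|s\|^2$. ∎

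The next lemma lowers the noise level of the labels. Its output is again controlled in $\|\cdot\|_{\rm w}$, so it can be iterated. Let $L=\lceil\log_2(4D)\rceil$.

**Lemma 4 (Denoised labels).** Let $\psi$ be a $(u,w)$-score. Suppose $3L+1$ estimates of $f_A$, called pilots, are independent of each other and of $(y_i)_{i\in A}$. Let the error $e$ of each pilot satisfy $\max_i\|e_i\|_{L^2}\le\gamma w$ and $\|e\|_{\rm w}\le\Gamma$, where $\gamma\le1/6$. Then one can compute labels $z=f_A+\xi+\rho$ with
$$\mathbb E\xi=0,\qquad\|\xi\|_{\rm w}^2\le(1+2\gamma)u,\qquad\|\rho\|_{\rm w}\le18\gamma\Gamma+2\gamma w.$$
□

*Proof.* Let $g^0$ be the entrywise median of $2L+1$ pilots, and let $g^1,\dots,g^L$ be the others. Put $e^j=f_A-g^j$. At least $L+1$ of the errors entering the median have modulus at least $|e_i^0|$. By independence,
$$\mathbb E|e_i^0|^{2L+2}\le\binom{2L+1}{L+1}(\gamma w)^{2L+2}\le(2\gamma w)^{2L+2}.\tag{10}$$

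With $a_l=m^{(l)}(0)/l!$, define
$$z_i=g_i^0+\psi(y_i-g_i^0)-\sum_{l=2}^La_l\prod_{j=1}^l(g_i^j-g_i^0),$$
and let $\xi_i=\psi(M_i+e_i^0)-e_i^0-m(e_i^0)$. Given the pilots, the $\xi_i$ are independent and centered. Thus (4) and (10) give the bound on $\xi$.

It remains to bound
$$\rho_i=m(e_i^0)-\sum_{l=2}^La_l\prod_{j\le l}(e_i^0-e_i^j).$$
By (5) and (10), replacing $m$ by its Taylor polynomial of degree $L$ changes $\rho$ by at most $\sqrt D\,w(2\gamma)^{L+1}\le2\gamma w$ in $\|\cdot\|_{\rm w}$. What is left telescopes to
$$\sum_{l=2}^La_l\sum_{j=1}^le^j\odot U^{lj},\qquad U_i^{lj}=(e_i^0)^{l-j}\prod_{1\le s<j}(e_i^0-e_i^s).$$
Expanding the product and using independence and (10) gives $\|U_i^{lj}\|_{L^2}\le(3\gamma w)^{l-1}$. Since $e^j$ is independent of $U^{lj}$,
$$\mathbb E\big(r^\top(e^j\odot U^{lj})\big)^2\le\Gamma^2\,\mathbb E\|r\odot U^{lj}\|^2\le\Gamma^2(3\gamma w)^{2l-2}\|r\|^2.$$
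As $|a_l|\le w^{1-l}$, the double sum has weak norm at most $\Gamma\sum_{l\ge2}l(3\gamma)^{l-1}\le18\gamma\Gamma$. ∎

The following is a variant of Catoni's bound [20]. Put $C_\varepsilon=(2+\ln(4/\varepsilon))^2/\varepsilon$.

**Lemma 5 (Aggregation).** Let $N\ge C_\varepsilon\beta^2$, and let $T_1,\dots,T_N,Z$ be independent. Suppose $|\mathbb ET_j-\theta|\le b_0$ and $\mathbb V[T_j]\le Ns^2$ with $s>0$. Let $Z$ be centered and sub-Gaussian with proxy $s_0^2$, and put $S^2=s^2+s_0^2$. Then an estimate $\hat\theta$ computed from the $T_j$ satisfies
$$\mathbb P\big[|\hat\theta+Z-\theta|>b_0+(1+\varepsilon)\beta S\big]\le\delta.$$
□

*Proof.* The increasing function $\chi(t)=\operatorname{sign}(t)\ln(1+|t|+t^2/2)$ satisfies $e^{\chi(t)}\le1+t+t^2/2$. Put $a=\beta/S$, and let $\hat\theta$ solve $\sum_j\chi(a(T_j-\hat\theta)/N)=0$.

The event $\hat\theta>\theta+b_0+u/a$ implies $\sum_j\chi\big((a(T_j-\mathbb ET_j)-u)/N\big)>0$. By Markov's inequality, its probability is at most $\exp(-u+a^2s^2/2+u^2/(2N))$.

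Let $u_0=(2+\ln(4/\varepsilon))\beta^2$, so that $u_0^2/N\le\varepsilon\beta^2$. The probability is nonincreasing in $u$ and at most one. For all real $u$, it is therefore at most
$$e^{a^2s^2/2+\varepsilon\beta^2/2}(e^{-u}+e^{-u_0}).$$
Insert $u=(1+\varepsilon)\beta^2-aZ$ and average over $Z$. The result is at most $e^{-\beta^2/2}(e^{-\varepsilon/2}+\varepsilon/4)\le\delta/2$. The lower tail is treated in the same way. ∎

### B. The Error Bound

Let $Q$ be the power of two in $[4L/\varepsilon,8L/\varepsilon)$.

**Lemma 6 (Noise term).** There is $c_\varepsilon>0$, depending only on $\varepsilon$, with the following property. Under either condition below, every $q\in\mathbb R^D$ admits an estimate $\hat\theta$ with
$$\mathbb P\big[|\hat\theta-q^\top f_X|\le(1+8\varepsilon)\beta\sqrt v\,\|q\|\big]\ge1-\delta.\tag{11}$$

a) There are $v=v_0\le\dots\le v_J$ with $J\ge1$ and $v_J\ge\sigma_M^2$, and $(v_t,w_t)$-scores for $t<J$, such that
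$$\bar\omega_v\le c_\varepsilon\,\frac{w_t\sqrt{v\,v_t}}{v_{t+1}\,Q^{1+t/2}}\qquad(0\le t<J).\tag{12}$$

b) We have $\|M\|_{L^4}\le\varsigma$ and $w\le\sqrt v\le\varsigma$. Some $\psi$ satisfies (4), $|m'(0)|\le\tau$, and $|m''|\le1/w$, and
$$\tau+\bar\omega_v/w\le c_\varepsilon v/\varsigma^2.$$

In case b), if $\nu$ is symmetric and $\psi$ is odd, the estimate uses no further knowledge of $\nu$. □

*Proof.* We prove a) here and b) in Appendix A. The symbol $\lesssim$ hides factors that depend only on $\varepsilon$, and $c_\varepsilon$ is chosen small relative to them. Let $N$ be the power of two in $[C_\varepsilon\beta^2,2C_\varepsilon\beta^2)$. By (6), $N\ell\lesssim\bar\omega_v^2/v$.

*Step 1: cells.* Condition (12) at $t=J-1$ and $w_t^2\le v_t\le v_{t+1}$ give $NQ^J\ell\lesssim c_\varepsilon^2/Q$. Thus Lemma 2 applies with $NQ^J$ blocks. Group them into $N$ cells of level $0$, and divide each cell of level $t<J$ equally into $Q$ cells of level $t+1$.

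*Step 2: labels.* For each cell of level $t$, we construct a union $A$ of at least a fraction $1-\varepsilon$ of its blocks, and labels $z=f_A+\xi+\rho$. The labels use only data from that cell and satisfy
$$\mathbb E\xi=0,\qquad\|\xi\|_{\rm w}\le(1+\varepsilon)\sqrt{v_t},\qquad\|\rho\|_{\rm w}\le\varepsilon\beta\sqrt{v_t/N}.\tag{13}$$

At level $J$, the raw labels suffice. At level $t<J$, select $3L+1\le\varepsilon Q$ subcells and use the ridge fits to their labels as pilots. Let $A$ be the union of the other subcells. By (9) with $u=4v_{t+1}$ and by (12), Lemma 4 applies with
$$\gamma\lesssim\frac{\bar\omega_v}{w_t}\sqrt{\frac{Q^{t+1}v_{t+1}}v}\le c_\varepsilon\sqrt{\frac{v_t}{Qv_{t+1}}},\qquad\Gamma\lesssim\sqrt{Qv_{t+1}}.$$
Hence $\gamma\lesssim c_\varepsilon$ and $\|\rho\|_{\rm w}\lesssim c_\varepsilon\sqrt{v_t}$. Since $N\lesssim\beta^2$, this proves (13).

*Step 3: aggregation.* Assume $q\ne0$ and put $s_q=\sqrt v\|q\|$. Let $g^{(j)}$ be the ridge fit to the labels of the $j$th cell of level $0$. The variables $T_j=q^\top g_X^{(j)}$ are independent.

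Apply (8) with $h=\Phi q$. Then $\langle h,V^{-1}h\rangle\le\|q\|^2$ and $\|r\|\le\sqrt N\|q\|/(1-\varepsilon)$. With (13), we obtain
$$|\mathbb ET_j-q^\top f_X|\le3\varepsilon\beta s_q,\qquad\mathbb V[T_j]\le N\Big(\frac{1+2\varepsilon}{1-\varepsilon}\Big)^2s_q^2.$$
Lemma 5 with $Z=0$ gives (11), because $3\varepsilon+(1+\varepsilon)(1+2\varepsilon)/(1-\varepsilon)\le1+8\varepsilon$. ∎

**Theorem 1 (Fisher information error bound).** Let Assumption 1 hold. In each case below, there is a predictor $\hat\mu$ such that, for every $x\in\mathcal X$, with probability at least $1-\delta$,
$$|f(x)-\hat\mu(x)|\le\omega_v(x)\le\eta_v(x).\tag{14}$$

a) $v>1/\mathcal I$ and $\bar\omega_v\le c(\nu,v)/\ln(2D)$.

b) $v>1/\mathcal I$, $\mathbb EM^4<\infty$, and $\bar\omega_v\le c(\nu,v)$.

c)  $\nu$ has a bounded density with a jump, $0<v\le\sigma_M^2$, and $\bar\omega_v\le c(\nu)\,v/\ln^2(2D)$.

The constants are positive and depend only on their displayed arguments. In particular, they do not depend on the kernel, the domain, the inputs, $D$, $B$, or $\delta$. □

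*Proof.* Let $q$ attain the minimum in (2). It suffices to obtain (11) with some $v'$ in place of $v$, where $(1+8\varepsilon)^2v'\le v$, and to set $\hat\mu(x)=\hat\theta$. Note that $\bar\omega_{v'}\le\bar\omega_v$.

For a) and b), pick $v'\in(1/\mathcal I,v)$, a suitable $\varepsilon$, and a $(v',w)$-score from Lemma 1a. For a), use Lemma 6a with $J=1$ and $v_1=\max\{v',\sigma_M^2\}$. For b), use Lemma 6b with $\tau=0$, $\varsigma=\max\{\|M\|_{L^4},\sqrt{v'}\}$, and $w/2$ in place of $w$.

For c), take $\varepsilon=1/10$ and $v'=\min\{v/4,u_1\}$, with $u_1$ from Lemma 1b. Let $J$ be minimal with $Q^Jv'>u_1$. Put $v_t=Q^tv'$ and $w_t=c_1v_t$ for $t<J$, and $v_J=\max\{Q^Jv',\sigma_M^2\}$. For every $t$, the right side of (12) is then at least $c'(\nu)\,v/Q^2$. ∎

For the linear kernel, $\bar\omega_v^2/(\beta^2v)$ is at most the largest leverage of the design. Case b) thus holds once the largest leverage times $\ln(2/\delta)$ is small, in any dimension.

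**Remark 2 (Partly dense designs).** Suppose the noise is sub-Gaussian with proxy $\bar\sigma^2$, and the hypothesis of Lemma 6 holds only for a sub-design $\mathcal C$. Form the $T_j$ from $\mathcal C$ with weights $q_{\mathcal C}$, and apply Lemma 5 with $Z=\sum_{i\notin\mathcal C}q_iM_i$. The predictor $\hat\theta+\sum_{i\notin\mathcal C}q_iy_i$ then has the error bound
$$BR_x(q)+(1+8\varepsilon)\beta\sqrt{v\|q_{\mathcal C}\|^2+\bar\sigma^2\|q_{\mathcal C^c}\|^2}.$$
Isolated inputs therefore do not remove the gain on the densely sampled part. □

### C. Tightness

We use the standard two-point argument. Let $\|h\|_{\mathcal H}\le B$, and let $p_\pm$ be the densities of $\mathbf y$ under $f=\pm h$. Then
$$\int\min(p_+,p_-)>2\delta\quad\Longrightarrow\quad\eta^\star(x)\ge h(x).\tag{15}$$
Indeed, for a smaller bound the two success events are disjoint, so the two failure probabilities sum to at least this integral.

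**Theorem 2 (Optimality).** Let $\mathcal I<\infty$ and $0<v<1/\mathcal I$. There are $c,\delta_0>0$, depending only on $\nu$ and $v$, such that $\bar\omega_v\le c$ and $\delta\le\delta_0$ imply $\eta^\star(x)\ge\omega_v(x)$ for all $x$.

Consequently, uniformly over kernels, designs, $B$, and $x$,
$$\eta^\star(x)=(1+o(1))\,\omega_{1/\mathcal I}(x)$$
as $\delta\to0$ and $\bar\omega_{1/\mathcal I}\ln(2D)\to0$. The logarithm can be dropped if $\mathbb EM^4<\infty$. □

*Proof.* For $t\in\mathbb R$, put $a=\sqrt{p(\cdot-t)}$, $b=\sqrt{p(\cdot+t)}$, and $u=\ln(a/b)$. We have $\int(a-b)^2\le\mathcal It^2$, so $\int ab\ge1-\mathcal It^2/2$.

We use the elementary inequalities
$$u^2\le2(\cosh u-1),\qquad|\sinh u-u|\le(\cosh u-1)\min\{1,|u|\}.$$
Together with $\int(a^2-b^2)=0$, they give
$$\int abu^2\le\mathcal It^2,\qquad\Big|\int abu\Big|\le\frac12\int(a-b)^2\min\{1,|u|\}.$$
Where $ab=0$, we read $abu=abu^2=0$ and $\min\{1,|u|\}=1$. The last integral is $o(t^2)$. This is because $(a-b)/t$ converges in $L^2$ to $-2(\sqrt p)'$, which vanishes almost everywhere on $\{p=0\}$, while $u\to0$ on $\{p>0\}$.

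Let $h$ attain the maximum in (2), and take $t=h(x_i)$ in coordinate $i$. Then $|t|\le\bar\omega_v$. Let $\tilde{\mathbb E}$ refer to the product density proportional to $\prod_ia_ib_i$. We have
$$\int\min(p_+,p_-)=\Big(\prod_i\int a_ib_i\Big)\,\tilde{\mathbb E}\,e^{-|\sum_iu_i|}.$$
Apply Jensen's inequality, and bound $\tilde{\mathbb E}|\sum u_i|$ by the absolute mean plus the standard deviation. For small $\bar\omega_v$,
$$-\ln\int\min(p_+,p_-)\le\Big(\frac{\mathcal I}2+o(1)\Big)\|h_X\|^2+\sqrt{2\mathcal I}\,\|h_X\|\le\frac{v\mathcal I+o(1)}2\beta^2+\sqrt2\,\beta,$$
where $o(1)$ refers to $\bar\omega_v\to0$. Since $v\mathcal I<1$, this is below $\beta^2/2-\ln4=-\ln(2\delta)$ for small $c$ and $\delta_0$. Now (15) gives the first claim. The second follows from Theorem 1 and $\omega_v\le\omega_{tv}\le\sqrt t\,\omega_v$. ∎

**Remark 3 (Necessity of a design condition).** Let $\delta<1/8$. For Laplace noise of unit variance, the integral in (15) is at least $e^{-4\|h_X\|_1}$. The same holds for uniform noise on $[-\frac12,\frac12]$ if $\|h_X\|_\infty\le1/4$. Hence (15) applies whenever $\|h_X\|_1\le\beta^2/16$.

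Take $k\equiv1$ and $B$ large, with $\beta^2\le4D$ in the uniform case. Then $\omega_v=\beta\sqrt{v/D}$ and $\eta^\star\ge\beta^2/(16D)=\bar\omega_v^2/(16v)$. Thus (14) is impossible once $\bar\omega_v>16v$. The condition in b) cannot be dropped, and the one in c) is sharp up to its logarithmic factor. □

### D. Unknown Noise Laws and Safe Regions

For $\Lambda\ge1$, let $\mathcal I_\Lambda$ be the supremum in (3) over odd $C^2$ functions with $|\psi|,|\psi'|,|\psi''|\le\Lambda$. For symmetric noise, passing to the odd part of $\psi$ does not decrease the objective. Hence $\mathcal I_\Lambda\uparrow\mathcal I$ as $\Lambda\to\infty$.

**Theorem 3 (Unknown symmetric noise).** For all $\Lambda\ge1$ and $\varepsilon_0>0$ there is $c(\Lambda,\varepsilon_0)>0$ with the following property. If $\bar\omega_1\le c(\Lambda,\varepsilon_0)$, there are $\hat\mu$ and $\hat\eta$, computed without knowledge of $\nu$, such that
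$$\mathbb P\big[|f(x)-\hat\mu(x)|\le\hat\eta(x)\le(1+\varepsilon_0)\,\omega_{1/\mathcal I_\Lambda}(x)\big]\ge1-\delta$$
for all $x$, all $\|f\|_{\mathcal H}\le B$, and all symmetric $\nu$ with $\mathbb EM^4\le1$. □

The proof is in Appendix B. Any other known bound on $\mathbb EM^4$ is handled by rescaling.

**Remark 4 (Safe region).** Apply Theorem 1 on a finite set $\mathcal X_0$ of candidate actions, with $\delta/|\mathcal X_0|$ in place of $\delta$. By the union bound, with probability at least $1-\delta$, the following inclusions hold within $\mathcal X_0$:
$$\{f\le-2\omega_v\}\subset\{\hat\mu+\omega_v\le0\}\subset\{f\le0\}.$$
For non-Gaussian noise we may take $v<\sigma_M^2$. The set guaranteed to be certified then contains its counterpart $\{f\le-2\eta_{\bar\sigma^2}\}$ from [1]. □

## V. EXAMPLES

Table II lists the limiting coefficient $\beta/\sqrt{\sigma_M^2\mathcal I}$ of $\sigma_M\|q\|$ in the noise term, for $\delta=10^{-3}$. The coefficient in [1] is at least $3.90$ wherever that result applies, and Chebyshev's inequality gives $31.6$. The entries are analytical limits for dense designs.

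**Table II.** Optimal noise coefficients.

| Noise (centered) | $\sigma_M^2\mathcal I$ | Coefficient |
|---|---|---|
| Gaussian | $1$ | 3.90 |
| Laplace | $2$ | 2.76 |
| Gamma, shape 3 | $3$ | 2.25 |
| Standard log-normal | $2e^3(e-1)$ | 0.47 |
| Uniform, exponential | $\infty$ | 0 |

The last row reflects a faster rate. Consider a Matérn kernel on $[0,1]^d$, so that $\mathcal H=H^{\alpha+d/2}$ with an equivalent norm. Take a dyadic grid of $D$ inputs, a fixed $B$, and $\beta^2\ln^4(2D)/D\to0$.

For sets $Y$ of sufficiently small fill distance $t$, the sampling inequality [22] states that $\|h\|_\infty\le C(t^\alpha\|h\|_{\mathcal H}+\max_Y|h|)$. Split the grid into $n$ translates of a coarser grid. On one of them, $\max|h|\le\|h_X\|/\sqrt n$. Therefore
$$\sup_x\omega_v(x)\le C\big(B(n/D)^{\alpha/d}+\beta\sqrt{v/n}\big).$$
Choose $n$ of order $\beta^2\ln^4(2D)/v$ with a large constant, and then the smallest $v$ for which this estimate meets the condition of Theorem 1c. For any bounded density with a jump, we obtain
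$$\eta^\star(x)\le C\big(\beta^2\ln^2(2D)/D\big)^{\alpha/(\alpha+d)}.$$

A smooth bump of radius $t$ and height of order $t^\alpha$ has bounded norm in $\mathcal H$. Inserting it into (2) shows that the bound of [1] is at least of order $(\beta^2/D)^{\alpha/(2\alpha+d)}$. Inserting it into Remark 3 shows that the exponent $\alpha/(\alpha+d)$ is optimal for uniform noise. For $d=1$, this is the exponent known from [14].

## VI. CONCLUSIONS

The Wiener kernel bound extends to every known noise law of finite variance, and the inverse Fisher information takes the place of the variance. For dense designs and high confidence, optimized weights give the minimax bound whenever $\mathcal I<\infty$, including its leading constant.

The results require nonadaptive inputs, and our constants are conservative, so we claim no gain for small data sets. The partition in Lemma 2 comes from an existence theorem, although any candidate can be checked by eigenvalue computations. We do not know whether the logarithms in Theorem 1a and 1c can be removed.

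## APPENDIX

### A. Proof of Lemma 6b

Here a deterministic centering replaces the Taylor correction, so one pilot per cell suffices. Keep $N$ and $\lesssim$ as in case a), and let $n$ be the power of two in $[1/\varepsilon,2/\varepsilon)$. Since $Nn\ell\lesssim\bar\omega_v^2/v\le c_\varepsilon^2$, Lemma 2 yields $N$ cells of $n$ blocks each.

In a given cell, let $P$ be one block and $A$ the union of the others. Let $g$ be the ridge fit to the raw labels on $P$. By (8), its error on $A$ is
$$e=b_A-GM_P,\qquad G=\Phi_A^*V_P^{-1}\Phi_P.$$
For $i\in A$, define
$$z_i=g(x_i)+\psi(y_i-g(x_i))-\kappa_i,\qquad\kappa_i=\mathbb E\,m(-(GM_P)_i).$$
The constants $\kappa_i$ do not depend on $f$. They vanish if $\nu$ is symmetric and $\psi$ is odd. We have $z=f_A+\xi+\rho$, where
$$\xi_i=\psi(M_i+e_i)-e_i-m(e_i),\qquad\rho_i=m(e_i)-\kappa_i.$$
It suffices to prove (13) with $v_t=v$, since Step 3 above then applies.

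*Pilot bounds.* Put $\gamma=\tau+\varsigma\bar\omega_v/(w\sqrt v)$. The hypothesis gives $\gamma\le c_\varepsilon\sqrt v/\varsigma$. By (7), $\Phi_A\Phi_A^*\preceq2nV_P$ and $\langle\phi(x_i),V_P^{-1}\phi(x_i)\rangle\le2Nn\ell$. Hence $\|G\|\lesssim1$, and all row and column sums of $G\odot G$ are $\lesssim\bar\omega_v^2/v$. The Schur test gives
$$\|G\odot G\|\lesssim\gamma^2w^2/\varsigma^2.$$
By (6)–(8), $\|b_A\|\le\sqrt v$ and $|b(x_i)|\le\sqrt2\,\bar\omega_v$. Thus $|b(x_i)|+\|(GM_P)_i\|_{L^2}\lesssim\gamma w$.

Given $M_P$, the $\xi_i$ are independent and centered, so (4) yields the bound on $\xi$ in (13).

*Mean of $\rho$.* Since $|m'(t)|\le\tau+|t|/w$, we have $|\mathbb E\rho_i|\lesssim\gamma|b(x_i)|$. Hence $\|\mathbb E\rho\|\lesssim\gamma\sqrt v$.

*Variance of $\rho$.* Let $\|r\|=1$ and $W=r^\top\rho$. Replace $M_j$, $j\in P$, by an independent copy $M_j'$, and put $\Delta=M_j'-M_j$. By Taylor's theorem, $W$ changes by at most
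$$|\Delta|\,\big|\big(G^\top(r\odot m'(e))\big)_j\big|+\frac{\Delta^2}{2w}\sum_i|r_i|G_{ij}^2.$$
Let $\mathbb V_j$ be the conditional variance of $W$ given all variables except $M_j$. It is independent of $M_j$, and it is at most the mean square of the above change over $M_j'$.

We use this bound on the event $|M_j|\le2\varsigma$. That event has probability at least $3/4$, and on it the $L^4$ norm of $\Delta$ over $M_j'$ is at most $3\varsigma$. The Efron–Stein inequality $\mathbb V[W]\le\sum_j\mathbb E\mathbb V_j$ gives
$$\begin{aligned}\mathbb V[W]&\lesssim\varsigma^2\|G\|^2\max_i\mathbb E\,m'(e_i)^2+\frac{\varsigma^4}{w^2}\|G\odot G\|^2\\&\lesssim\varsigma^2\gamma^2+\gamma^4w^2\lesssim c_\varepsilon^2v.\end{aligned}$$
Thus $\|\rho\|_{\rm w}\lesssim c_\varepsilon\sqrt v$, which proves (13). ∎

### B. Proof of Theorem 3

We learn $\psi$ from a small part of the data by score matching, as in [23]. The choice $\psi=\frac12\sin$ gives $\mathcal I_\Lambda\ge1/4$, and clearly $\mathcal I_\Lambda\le2\Lambda$.

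We choose, in this order, a small $\varepsilon$ with $1/\varepsilon$ a power of two, a small $\gamma$, a large $C$, and a small $c$. All depend only on $\Lambda$ and $\varepsilon_0$. Let $n$ be the power of two in $[C\beta^2,2C\beta^2)$. By (6), Lemma 2 applies with $v=1/(2\Lambda)$ and $2n/\varepsilon$ blocks.

If some block is empty, (7) gives $\|h_X\|^2\le\lambda\|h\|_{\mathcal H}^2$ for all $h$. Then $\omega_{1/\mathcal I_\Lambda}(x)=B\sqrt{k(x,x)}$, and we output this bound with $\hat\mu=0$. Assume from now on that no block is empty.

*Residuals.* Reserve $n$ disjoint pairs of blocks. In each pair, fit a ridge regressor to the first block and record its residual at one point of the second. The residuals are independent and have the form $M_j+e_j$. By (6) and (9), $\|e_j\|_{L^2}\le\gamma/4$.

Let $Z$ be the largest difference between the empirical mean over the residuals and the $\nu$-mean, among 1-Lipschitz functions bounded by one. If $F$ is the distribution function of $\nu$, then
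$$\mathbb EZ\le\frac\gamma4+\frac1{\sqrt n}\int\sqrt{F(1-F)}\le\frac\gamma4+\frac4{\sqrt n}\le\frac\gamma2.$$
McDiarmid's inequality gives $\mathbb P[Z>\gamma]\le e^{-n\gamma^2/8}\le\varepsilon\delta/3$. We work on the event $Z\le\gamma$. Off this event, the output may be defined arbitrarily where the formulas below break down.

*Score.* Select $\psi_0$, from a countable subclass that is dense in $C^1_{\rm loc}$, within $\gamma$ of the supremum of the empirical version of $\mathcal I_\Lambda$. Let $\hat{\mathcal I}$ be its objective value, and let $\hat a\ge\hat{\mathcal I}/2$ be the empirical mean of $\psi_0'$. Then $|\hat{\mathcal I}-\mathcal I_\Lambda|=O_\Lambda(\gamma)$.

The odd function $\psi=\psi_0/\hat a$ has empirical second moment $(2\hat a-\hat{\mathcal I})/\hat a^2\le1/\hat{\mathcal I}$. Under $\nu$, it therefore satisfies
$$|\mathbb E\psi'(M)-1|=O_\Lambda(\gamma),\qquad\mathbb E\psi(M)^2\le\hat v:=(1+\varepsilon)/\hat{\mathcal I}.$$
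Thus $\psi$ meets the requirements of Lemma 6b with variance $\hat v$, $\varsigma=3$, $\tau=O_\Lambda(\gamma)$, and some $w=w(\Lambda)$.

*Prediction.* Let $A$ be the union of the unreserved blocks. Let $\omega'$ be the modulus (2) for the data in $A$, with variance $\hat v$ and with $(1+\varepsilon)\beta^2$ in place of $\beta^2$. By (7),
$$(1-\varepsilon)^2\|h_X\|^2\le\|h_A\|^2+\lambda\|h\|_{\mathcal H}^2.$$
Hence $\omega'\le(1+O(\varepsilon))\,\omega_{1/\mathcal I_\Lambda}$ everywhere. In particular, the design condition of Lemma 6b holds on $A$.

Apply that lemma conditionally on the reserved data, with the weights that attain $\omega'(x)$. Put $\hat\eta=(1+8\varepsilon)\omega'$, which is at most $(1+\varepsilon_0)\omega_{1/\mathcal I_\Lambda}$. The total failure probability is at most $\delta e^{-\varepsilon\beta^2/2}+\varepsilon\delta/3\le\delta$. ∎
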